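\documentclass[leqno,11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,mathrsfs}
\usepackage[authoryear,round]{natbib}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\emp}{\mathbb{P}}
\newcommand{\PP}{\mathscr{P}}
\newcommand{\id}{\mathrm{Id}}
\newcommand{\Co}{\mathfrak{Co}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Tangential Wasserstein Projections by a Single Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Gunsilius, Hsieh, and Lee that a least-squares problem in the tangent space yields the unique metric projection of a probability measure onto a generalized geodesic convex hull. The proof covers all measures with finite second moments. It consists of one coupling and one linear identity, and uses no convex potentials, cyclical monotonicity, or duality. We also show that the accompanying consistency statement is false in its stated generality, and give a short proof of it under a sharp condition on where optimal plans split mass.
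\end{abstract}

\maketitle

\section{Introduction}

Many statistical procedures, synthetic controls among them, approximate a target by a weighted average of controls. When the target and the controls are probability measures on $\R^d$, the quality of the approximation is naturally measured in the $2$-Wasserstein distance $W_2$, whose geometry is not linear. \citet{ghl}, henceforth GHL, replace each control by a transport map out of the target and find the weights by least squares.\footnote{Statement numbers and comments refer to the 2022 arXiv version.} Their main theorem, Propositions 2.1 and 2.2 of that paper, says that this produces the unique measure closest to the target in a generalized geodesic convex hull of the controls.

We prove this theorem, with no added assumption, directly from the definition of an optimal plan. The proof rests on the following observation. If $X$ and $X'$ have the same law, then the extra cost of reaching a random vector $V$ from $X'$ rather than from $X$ is
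\begin{equation}\label{eq:D}
D(V)\coloneqq \E|X'-V|^2-\E|X-V|^2=2\,\E\langle X-X',V\rangle .
\end{equation}
The right-hand side is linear in $V$. The inequality $D\geq0$ therefore survives the two operations that make up the method: taking conditional means and averaging over the controls.

The argument of GHL goes through continuity and convexity properties of the exponential map and, for general targets, through the description of the tangent space in \citet[Theorem 12.4.4]{ags} and a remark on sums of subgradients. The shortest earlier route that we know of is to extract the convex analysis from that argument. One places each optimal plan in the subdifferential of a convex function, which takes either Kantorovich duality or cyclical monotonicity and Rockafellar's theorem. One then checks that conditional means and convex combinations of subgradients are subgradients. Finally, one applies the converse theorem that plans supported in a subdifferential are optimal \citep[Theorem 2.12]{villani03}. Identity \eqref{eq:D} replaces all three steps, and neither direction of this characterization of optimality is needed.

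What we contribute here is the direct argument; its ingredients have precedents. Averages of optimal maps with a common source appear in \citet[Section 9.2]{ags}, \citet{merigot}, and \citet{werenski}. The optimality of a single barycentric projection is known, see \citet[Section 12.4]{ags} and, for discrete measures, \citet[Lemma 2.1]{bai}. Expressing optimality as a linear inequality tested against rearrangements goes back to \citet{brenier}, and is closely related to the additivity of maximal correlation in \citet{egh}. Composing plans to build a competitor is a standard device, used for barycentric costs by \citet{gj}, among others.

GHL also assert that the plug-in weights and projections are consistent whenever second moments are finite. This assertion is false, even for compactly supported measures with unique optimal plans and weights. We prove consistency under the condition that optimal plans split mass only at atoms of the target, and show in what sense the condition is necessary. It holds for all regular targets, all discrete targets, and all targets on the line. For absolutely continuous targets, convergence of barycentric projections has been studied by \citet{deb} and \citet{sarrazin}, and \citet{werenski} obtain rates for weights under smoothness assumptions. Our proof combines the usual compactness argument for optimal plans \citep[Chapter 5]{villani09} with an elementary lemma on conditional expectations. General results on convergence of conditional expectations can be found in \citet{goggin} and \citet{crimaldi}.

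\section{Methodology}

\subsection{The $2$-Wasserstein space}

Let $\PP_2(\R^d)$ be the set of Borel probability measures on $\R^d$ with finite second moment. For $P,Q\in\PP_2(\R^d)$, write $\Gamma(P,Q)$ for the set of their couplings and put
\[
W_2^2(P,Q)\coloneqq\min_{\gamma\in\Gamma(P,Q)}\int|x-y|^2\,d\gamma(x,y).
\]
A minimizer is an \emph{optimal plan}. A \emph{metric projection} of $P$ onto a subset of $\PP_2(\R^d)$ is a minimizer of $W_2(P,\cdot)$ over that subset.

Throughout, we fix a target $P_0$ and controls $P_1,\dots,P_J$ in $\PP_2(\R^d)$, and denote the probability simplex in $\R^J$ by $\Delta^J$. The exponential map at the target sends $v\in L^2(P_0)$ to the pushforward $\exp_{P_0}(v)\coloneqq(\id+v)_\#P_0$. If a plan is disintegrated as $\gamma(dx,dy)=P_0(dx)\gamma_x(dy)$, its \emph{barycentric projection} is the conditional mean
\[
b_\gamma(x)\coloneqq\int y\,\gamma_x(dy).
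\]
By Jensen's inequality, $b_\gamma\in L^2(P_0)$.

\subsection{Projections for regular target measures}

Given plans $\gamma_j\in\Gamma(P_0,P_j)$, let $\Gamma_1(\gamma_1,\dots,\gamma_J)$ be the set of laws of vectors $(X,Y_1,\dots,Y_J)$ with $(X,Y_j)\sim\gamma_j$ for every $j$. The \emph{generalized geodesic convex hull} $\Co_{P_0}$ of the controls consists of the laws of $\sum_j\lambda_jY_j$, where $\lambda\in\Delta^J$, the $\gamma_j$ are optimal, and the joint law lies in $\Gamma_1(\gamma_1,\dots,\gamma_J)$. GHL also require the joint law to minimize $\sum_j\lambda_j\E|Y_j-X|^2$ over $\Gamma_1(\gamma_1,\dots,\gamma_J)$. That quantity is constant on this set, so the two definitions agree.

The target is \emph{regular} if it vanishes on Borel sets of Hausdorff dimension at most $d-1$. Brenier's theorem \citep[Theorem 2.12]{villani03} states that there is then exactly one optimal plan from $P_0$ to $P_j$, and that it has the form $(\id,\nabla\varphi_j)_\#P_0$ with $\varphi_j$ convex. In this section it serves only to formulate the next statement and to identify it as a special case of Proposition \ref{prop:general}.

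\begin{proposition}[GHL, Proposition 2.1]\label{prop:regular}
Let $P_0$ be regular, and let $\lambda^*$ minimize $\|\sum_j\lambda_j(\nabla\varphi_j-\id)\|^2_{L^2(P_0)}$ over $\Delta^J$. Then
\[
\exp_{P_0}\Big(\sum_{j=1}^J\lambda_j^*(\nabla\varphi_j-\id)\Big)
\]
is the unique metric projection of $P_0$ onto $\Co_{P_0}$.
\end{proposition}

\subsection{Projections for general target measures}

Now let $P_0$ be arbitrary. Fix optimal plans $\gamma_j\in\Gamma(P_0,P_j)$ and set
\[
b_j\coloneqq b_{\gamma_j},\qquad T_\lambda\coloneqq\sum_{j=1}^J\lambda_jb_j,\qquad
\widetilde{\Co}_{P_0}\coloneqq\big\{(T_\lambda)_\#P_0:\lambda\in\Delta^J\big\}.
\]
The weights are chosen by
\begin{equation}\label{eq:weights}
\lambda^*\in\argmin_{\lambda\in\Delta^J}\ \|T_\lambda-\id\|^2_{L^2(P_0)} .
\end{equation}
A solution exists because the objective is continuous and the simplex is compact.

\begin{proposition}[GHL, Proposition 2.2]\label{prop:general}
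For any $P_0,\dots,P_J\in\PP_2(\R^d)$, any fixed optimal plans $\gamma_j$, and any solution $\lambda^*$ of \eqref{eq:weights}, the measure
\[
P_\pi\coloneqq\exp_{P_0}(T_{\lambda^*}-\id)=(T_{\lambda^*})_\#P_0
\]
is the unique metric projection of $P_0$ onto $\widetilde{\Co}_{P_0}$.
\end{proposition}

In both statements it is the measure that is unique. The weights need not be, as the case $P_1=P_2$ shows. The proof, at the start of Appendix \ref{app}, uses \eqref{eq:D} to show that the two minimization problems have the same objective:
\begin{equation}\label{eq:radial}
W_2^2\big(P_0,(T_\lambda)_\#P_0\big)=\|T_\lambda-\id\|^2_{L^2(P_0)}\qquad\text{for all }\lambda\in\Delta^J .
\end{equation}
It is independent of the next section.

\section{Statistical properties of the weights and projections}

For $j=0,\dots,J$, let $\emp_{N_j}$ be the empirical measure of the first $N_j$ terms of an i.i.d.\ sequence with law $P_j$. The sequences are defined on one probability space and may depend on each other. We write $N\to\infty$ for $\min_jN_j\to\infty$. Choose any optimal plans from $\emp_{N_0}$ to $\emp_{N_j}$, let $\widehat b_j$ be their barycentric projections, and take
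\[
\widehat\lambda_N\in\argmin_{\lambda\in\Delta^J}\Big\|\sum_{j=1}^J\lambda_j\widehat b_j-\id\Big\|^2_{L^2(\emp_{N_0})},
\qquad
\widehat P_N\coloneqq\Big(\sum_{j=1}^J\widehat\lambda_{N,j}\widehat b_j\Big)_\#\emp_{N_0}.
\]
Proposition 3.1 and Corollary 3.1 of GHL assert that $\widehat\lambda_N\to\lambda^*$ in probability and $\widehat P_N\to P_\pi$ weakly in probability, with no assumption beyond second moments.

Below we use the fact that on the real line the optimal plan is unique and equals the quantile coupling, that is, the law of $(F^{-1}(U),G^{-1}(U))$, where $F,G$ are the two distribution functions and $U$ is uniform on $[0,1]$ \citep[Theorem 2.9]{santambrogio}.

\subsection{A counterexample}\label{sec:example}

We add one control to a textbook example of mass splitting \citep[Example 4.9]{villani09}. Let $U$ be uniform on $[0,1]$ and let $S$ be an independent uniform sign. In $\R^2$, let $P_0$, $P_1$, and $P_2$ be the laws of
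\[
(U,0),\qquad (U,S),\qquad\text{and}\qquad (U,1).
\]
The cost of moving from the target to either control is one plus the squared horizontal displacement. The optimal plans are therefore unique and move mass vertically. Hence $b_1=\id$ and $b_2=\id+(0,1)$. The objective in \eqref{eq:weights} is $\lambda_2^2$, its only minimizer is $\lambda^*=(1,0)$, and $P_\pi=P_0$.

Now take $N_0=N_1=N_2=n$. Almost surely the horizontal coordinates within each sample are distinct. Each empirical optimal plan is then unique and matches the points in horizontal order. In particular, $\widehat b_1$ sends each target point to a single point of the first control sample, and the signs are not averaged. If $S_1,\dots,S_n$ are the sampled signs and $\bar S_n$ is their mean, the vertical part of the empirical objective is
\[
\frac1n\sum_{i=1}^n(\lambda_1S_i+\lambda_2)^2=\lambda_1^2+\lambda_2^2+2\lambda_1\lambda_2\bar S_n .
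\]
The horizontal part tends to zero uniformly in $\lambda$, almost surely, since by the Glivenko--Cantelli theorem the $i$th order statistic of each sample is $i/n+o(1)$ uniformly in $i$. So the empirical objective converges uniformly to $\lambda_1^2+\lambda_2^2$, and
\[
\widehat\lambda_N\to(\tfrac12,\tfrac12)\neq\lambda^*\qquad\text{almost surely.}
\]
The measures $\widehat P_N$ are supported in $[0,1]\times[-1,1]$ and their mean height tends to $\frac12$, so they do not converge weakly to $P_\pi$ either.

The proof in GHL applies a stability result for optimal maps to the $\widehat b_j$. In this example, however, $(\id,\widehat b_1)_\#\emp_{N_0}$ converges to a plan that is not induced by any map.

\subsection{Consistency}

Let $A$ be the set of atoms of $P_0$, which is at most countable. A plan $\gamma$ with first marginal $P_0$ \emph{splits mass only at atoms} if $y=b_\gamma(x)$ for $\gamma$-almost every $(x,y)$ with $x\notin A$. Since neither plans nor weights need be unique, let $\mathcal S$ be the set of all pairs $(\lambda^*,P_\pi)$ obtained from some choice of optimal plans and some solution of \eqref{eq:weights}.

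\begin{proposition}[Consistency of the weights and projections]\label{prop:consistency}
Suppose that, for each $j$, every optimal plan from $P_0$ to $P_j$ splits mass only at atoms. Then almost surely, for all choices of empirical plans and minimizers,
\[
\inf_{(\lambda^*,P_\pi)\in\mathcal S}\Big\{|\widehat\lambda_N-\lambda^*|+W_2(\widehat P_N,P_\pi)\Big\}\to0\qquad\text{as }N\to\infty .
\]
\end{proposition}

\begin{corollary}\label{cor}
The conclusion of Proposition \ref{prop:consistency} holds for arbitrary controls in $\PP_2(\R^d)$ if $P_0$ is purely atomic, if $P_0$ is regular, or if $d=1$. In the last two cases $W_2(\widehat P_N,P_\pi)\to0$ almost surely, and $\widehat\lambda_N\to\lambda^*$ almost surely whenever \eqref{eq:weights} has only one solution.
\end{corollary}

Among pairs of measures joined by a unique optimal plan, the hypothesis cannot be weakened.

\begin{proposition}[Sharpness]\label{prop:sharp}
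Suppose that the optimal plan from $P_0$ to $P_1$ is unique and fails to split mass only at atoms. Then there is a translate $P_2$ of $P_0$ with the following properties. For the controls $P_1,P_2$, the optimal plans and the weights $\lambda^*$ are unique. If $N_0=N_1=N_2\to\infty$ and the empirical plans are optimal one-to-one matchings of the observations, then $\widehat\lambda_N$ converges almost surely to a limit different from $\lambda^*$.
\end{proposition}

For equal sample sizes, an optimal plan that is a matching always exists, because doubly stochastic matrices are convex combinations of permutation matrices.

\section{Conclusion}

The tangential projection is a metric projection because the gain from rearranging the target is linear in the destination. This gives the theorem of GHL for regular and general targets at once, without the structure theory of optimal plans. Estimation is more delicate, since an empirical plan need not average the mass that the population plan splits away from atoms. When there is no such splitting, second moments suffice for almost sure consistency in $W_2$.

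\appendix

\section{Proofs}\label{app}

\subsection{The projection theorem}

\begin{proof}[Proof of Propositions \ref{prop:regular} and \ref{prop:general}]
Fix $\lambda\in\Delta^J$ and any coupling $\eta$ of $P_0$ and $(T_\lambda)_\#P_0$. Let $\eta^z$ be the conditional law of its first coordinate given that the second equals $z$. Take $(X,X',Y_1,\dots,Y_J)$ with law
\[
P_0(dx)\,\eta^{T_\lambda(x)}(dx')\,\gamma_{1,x}(dy_1)\cdots\gamma_{J,x}(dy_J).
\]
Then $(X',T_\lambda(X))\sim\eta$, $(X,Y_j)\sim\gamma_j$, and $\E[Y_j\mid X,X']=b_j(X)$. Both $X$ and $X'$ have law $P_0$, so expanding the squares gives \eqref{eq:D} for every square-integrable $V$. Since $(X',Y_j)$ has the same marginals as the optimal pair $(X,Y_j)$, we have $D(Y_j)\geq0$. Conditioning on $(X,X')$ now gives
\[
D\big(T_\lambda(X)\big)=2\sum_{j=1}^J\lambda_j\,\E\langle X-X',b_j(X)\rangle=\sum_{j=1}^J\lambda_jD(Y_j)\geq0 .
\]
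Thus the arbitrary coupling $\eta$ costs at least as much as $(X,T_\lambda(X))$, which proves \eqref{eq:radial}.

By \eqref{eq:radial}, the metric projections onto $\widetilde{\Co}_{P_0}$ are exactly the measures $(T_\lambda)_\#P_0$ for which $\lambda$ solves \eqref{eq:weights}. If $\lambda$ and $\mu$ are two solutions, the parallelogram law shows that the objective at $(\lambda+\mu)/2$ equals the minimum value less $\frac14\|T_\lambda-T_\mu\|^2_{L^2(P_0)}$. Hence $T_\lambda=T_\mu$ $P_0$-almost everywhere, and the two pushforwards agree. This proves Proposition \ref{prop:general}.

If $P_0$ is regular, the only optimal plans are $\gamma_j=(\id,\nabla\varphi_j)_\#P_0$. Then $b_j=\nabla\varphi_j$, and $Y_j=b_j(X)$ almost surely under any law in $\Gamma_1(\gamma_1,\dots,\gamma_J)$. So $\Co_{P_0}=\widetilde{\Co}_{P_0}$, and Proposition \ref{prop:regular} follows.
\end{proof}

\subsection{The statistical results}

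For a random vector $V$ we write $\|V\|\coloneqq(\E|V|^2)^{1/2}$.

\begin{lemma}\label{lem}
Let $X_n\to X\sim P_0$ almost surely, with $\Pr(X_n=a)\to\Pr(X=a)$ for every $a\in A$. Let $V_n\to V$ in $L^2$, and suppose that $V=g(X)$ almost surely on $\{X\notin A\}$ for some Borel function $g$. Then $\E[V_n\mid X_n]\to\E[V\mid X]$ in $L^2$.
\end{lemma}

\begin{proof}
Let $H$ be the set of $Z\in L^2$ for which $\E[Z\mid X_n]\to\E[Z\mid X]$ in $L^2$. Conditional expectations are linear contractions, so $H$ is a closed subspace and it suffices to show that $V\in H$. We treat separately the terms of the $L^2$-convergent sum
\[
V=g(X)\one_{\{X\notin A\}}+\sum_{a\in A}V\one_{\{X=a\}} .
\]

If $h$ is bounded and continuous, the least-squares property of conditional expectation gives
\[
\big\|\E[h(X)\mid X_n]-h(X)\big\|\leq\|h(X_n)-h(X)\|\to0 .
\]
Such $h$ are dense in $L^2(P_0)$. So $H$ contains every square-integrable function of $X$, including the first term.

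For $a\in A$, put $B=\{X=a\}$ and $B_n=\{X_n=a\}$. Almost sure convergence gives $\Pr(B_n\setminus B)\to0$. Together with $\Pr(B_n)\to\Pr(B)>0$, this yields
\begin{equation}\label{eq:atoms}
\Pr(B_n\,\triangle\,B)\to0 .
\end{equation}
Hence, in $L^2$, we have $V\one_{B_n}\to V\one_B$ and
\[
\E[V\one_{B_n}\mid X_n]=\frac{\E[V\one_{B_n}]}{\Pr(B_n)}\one_{B_n}\ \to\ \frac{\E[V\one_B]}{\Pr(B)}\one_B=\E[V\one_B\mid X].
\]
By the contraction property again, $V\one_B\in H$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:consistency}]
By Varadarajan's theorem \citep[Theorem 11.4.1]{dudley} and the strong law of large numbers, the following hold almost surely: each $\emp_{N_j}$ converges weakly to $P_j$, its second moment converges to that of $P_j$, and the $\emp_{N_0}$-masses of $A$ and of each $a\in A$ converge to their $P_0$-masses. The first two properties amount to $W_2(\emp_{N_j},P_j)\to0$ \citep[Theorem 6.9]{villani09}. Fix such a realization of the data; the random vectors below live on an auxiliary space. It suffices to show that every sequence $N(n)\to\infty$ has a subsequence along which $(\widehat\lambda_N,\widehat P_N)$ converges to a point of $\mathcal S$.

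\smallskip
\noindent\emph{Step 1: Limits of the plans.}
Draw $X_n$ from the $n$th empirical target, and then draw each $Y_{n,j}$ from the conditional law of the $j$th empirical plan given $X_n$. The joint laws are tight because their marginals converge. By the theorems of Prokhorov and Skorokhod \citep[Chapter 11]{dudley}, we may pass to a subsequence and realize these laws on one space so that
\[
(X_n,Y_{n,1},\dots,Y_{n,J})\to(X,Y_1,\dots,Y_J)\qquad\text{almost surely.}
\]
We may also assume that $\widehat\lambda_{N(n)}\to\lambda^\circ\in\Delta^J$. The limits satisfy $X\sim P_0$ and $Y_j\sim P_j$. Since second moments converge, Fatou's lemma applied to $2|X_n|^2+2|X|^2-|X_n-X|^2$ gives $X_n\to X$ in $L^2$, and likewise $Y_{n,j}\to Y_j$ in $L^2$. Therefore
\[
\|X-Y_j\|=\lim_n\|X_n-Y_{n,j}\|=\lim_nW_2(\emp_{N_0(n)},\emp_{N_j(n)})=W_2(P_0,P_j),
\]
and the law $\gamma_j$ of $(X,Y_j)$ is optimal.

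\smallskip
\noindent\emph{Step 2: Limits of the weights and projections.}
Define $b_j$ and $T_\lambda$ from these plans. By hypothesis $Y_j=b_j(X)$ on $\{X\notin A\}$, so Lemma \ref{lem} gives
\[
\widehat b_j(X_n)=\E[Y_{n,j}\mid X_n]\to b_j(X)\qquad\text{in }L^2 .
\]
Hence $Z_n\coloneqq\sum_j\widehat\lambda_{N(n),j}\widehat b_j(X_n)\to T_{\lambda^\circ}(X)$ in $L^2$. For every $\lambda\in\Delta^J$, the definition of the empirical weights gives
\begin{equation}\label{eq:minimal}
\|Z_n-X_n\|\leq\Big\|\sum_{j=1}^J\lambda_j\widehat b_j(X_n)-X_n\Big\| .
\end{equation}
In the limit, this says that $\lambda^\circ$ solves \eqref{eq:weights}. Finally, $Z_n$ has law $\widehat P_{N(n)}$, so
\[
W_2\big(\widehat P_{N(n)},(T_{\lambda^\circ})_\#P_0\big)\leq\|Z_n-T_{\lambda^\circ}(X)\|\to0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
The hypothesis of Proposition \ref{prop:consistency} is vacuous if $P_0(A)=1$, and follows from Brenier's theorem if $P_0$ is regular. If $d=1$, the optimal plan is the law of $(X,Y)=(F^{-1}(U),G^{-1}(U))$. On $\{X\notin A\}$ we have $U=F(X)$, so $Y$ is a function of $X$ there and equals its conditional mean. In the last two cases the optimal plans are unique, so by Proposition \ref{prop:general} all pairs in $\mathcal S$ have the same second component. If \eqref{eq:weights} has only one solution, $\mathcal S$ is then a single point.
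\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Let $(X,Y_1)$ follow the optimal plan from $P_0$ to $P_1$, and put
\[
M\coloneqq b_1(X)-X,\qquad R\coloneqq\big(Y_1-b_1(X)\big)\one_{\{X\notin A\}} .
\]
Then $\E[R\mid X]=0$, and $\|R\|>0$ by hypothesis. Choose $c\neq0$ with $\langle c,\E M\rangle\leq0$, and let $P_2$ be the law of $X+c$. Every coupling $(X,Y_2)$ of $P_0$ and $P_2$ satisfies $\|Y_2-X\|^2=|c|^2+\|Y_2-X-c\|^2$, so translation is the only optimal plan. Set
\[
\alpha\coloneqq\E\langle c,c-M\rangle>0,\qquad
\beta\coloneqq\|M-c\|^2=\alpha+\|M\|^2-\langle c,\E M\rangle\geq\alpha .
\]
At $\lambda=(t,1-t)$ the population objective is $\|c+t(M-c)\|^2=|c|^2-2\alpha t+\beta t^2$. Its only minimizer on $[0,1]$ is $t=\alpha/\beta$.

Almost surely, no two target observations coincide outside $A$. Fix a realization with this property and those listed in the proof of Proposition \ref{prop:consistency}. From any subsequence, extract a further one as in Step 1 of that proof, which did not use the splitting hypothesis. By uniqueness, the limit pairs $(X,Y_1)$ and $(X,Y_2)$ follow the two plans above.

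By \eqref{eq:atoms} and dominated convergence,
\[
\Pr(X\in A,\,X_n\notin A)\leq\sum_{a\in A}\Pr(X=a,\,X_n\neq a)\to0 .
\]
Since also $\Pr(X_n\in A)\to\Pr(X\in A)$, we have $\one_{\{X_n\in A\}}\to\one_{\{X\in A\}}$ in probability. Under a matching, $Y_{n,1}$ is a function of $X_n$ on $\{X_n\notin A\}$. Applying Lemma \ref{lem} to $V_n=Y_{n,1}\one_{\{X_n\in A\}}$, with $g=0$, we obtain in $L^2$
\begin{align*}
\widehat b_1(X_n)&=Y_{n,1}\one_{\{X_n\notin A\}}+\E[V_n\mid X_n]\\
&\to Y_1\one_{\{X\notin A\}}+b_1(X)\one_{\{X\in A\}}=b_1(X)+R .
\end{align*}
The lemma also gives $\widehat b_2(X_n)\to X+c$. Passing to the limit in \eqref{eq:minimal}, the first coordinate of $\lambda^\circ$ minimizes
\[
\|c+t(M+R-c)\|^2=|c|^2-2\alpha t+\big(\beta+\|R\|^2\big)t^2
\]
over $[0,1]$. It therefore equals $\alpha/(\beta+\|R\|^2)$, whatever the subsequence. So $\widehat\lambda_{N,1}$ converges to this number, which is strictly smaller than $\lambda_1^*=\alpha/\beta$.
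\end{proof}

\end{document}
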